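# The Regularization Window of Modified Locally Linear Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract**

Modified locally linear embedding (MLLE) was designed to recover isometric coordinates without depending on the regularization parameter $\gamma$. We show that its consistency is decided by $\gamma$, and we find the two critical exponents. The data are $N$ noise-free random points on a smooth isometric image of a $d$-dimensional Lipschitz domain, curved on more than half of its mass. The number of neighbors satisfies $\log N\ll k=N^{o(1)}$. Put $h=(k/N)^{1/d}$ and $\gamma=h^a$. For $1<a<3$, MLLE recovers the coordinates of every such manifold up to an affine map, with error at most $h^{1-|a-2|-o(1)}$. For $a>3$, and for exactly optimal weights, it fails on the Swiss roll. For $0\le a<1$ and $k\ge(\log N)^{3d+30}$, it collapses half of the Swiss roll to a point. A value of $\gamma$ in the middle of the window is a by-product of the algorithm.

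## 1 Introduction

Local spectral methods for dimensionality reduction describe each neighborhood of a data set by linear relations, and then look for low-dimensional coordinates that satisfy the same relations. Examples are locally linear embedding (LLE) [8], Hessian LLE [3] and local tangent space alignment (LTSA) [15]. The basic test of such a method is whether it unfolds an isometric image of a Euclidean domain.

Zhang and Wang [14] traced the failures of LLE to its single regularized weight vector. Their method, MLLE, uses many weight vectors at each point, and a median rule lowers their number where the curvature is large. They reported insensitivity to $\gamma$, and argued that isometric coordinates are retrieved because their cost is small. That argument leaves open whether other functions have equally small cost.

For LLE itself, the influence of regularization is well documented. Very accurate weights favor linear projections of the data [4, 5], and Lin [5] argued that the bias of regularization is what prevents this. The pointwise limit operator depends on the regularization [9, 11], and its boundary behavior is studied in [7, 12]. Ting and Jordan [10] discuss MLLE at the population level with the tangent spaces taken as known. Null spaces and gaps of LTSA alignment matrices are treated in [13], and a variant with random multiple weights is proposed in [6]. To our knowledge, no earlier work decides whether MLLE, with its median rule, is consistent.

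This paper answers the question for $\gamma=h^a$, $a\ge0$, apart from the endpoints $a=1,3$. Under the assumptions in the abstract, which Section 2 makes precise, there are three regimes.

* For $1<a<3$, MLLE is consistent in every dimension and codimension, on domains that may have holes and corners (Theorem 3.1).
* For $a<1$, including fixed $\gamma\le1$, and $k\ge(\log N)^{3d+30}$, each connected region of above-median curvature collapses to a point, provided that some region has below-median curvature (Theorem 5.1).
* For $a>3$, including $\gamma=0$, MLLE is inconsistent on the Swiss roll and on examples in every dimension (Theorem 6.1).

The reason for the window is that the median rule discards weight vectors that penalize bending. Where they are discarded, the reconstruction error of the regularized weight vector takes over their role. It has to exceed the third-order error $h^3$ of the true coordinates. It also penalizes linear functions, and this penalty dominates when $\gamma$ is much larger than $h$.

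The results are asymptotic. A fixed $\gamma$ lies between $h^3$ and $h$ for a range of sample sizes, so they do not conflict with the experiments in [14].

## 2 The Local Weight Vectors

Let $\Omega\subset\mathbb R^d$ be a bounded connected Lipschitz domain. Let $f$ be a smooth map into $\mathbb R^m$, defined near $\bar\Omega$, that is injective and satisfies $Df^TDf=I$ on $\bar\Omega$. The data are $x_i=f(\tau_i)$, where $\tau_1,\dots,\tau_N$ are independent with a Lipschitz density $p>0$ on $\bar\Omega$. Throughout we assume
$$
\Pr\big(D^2f(\tau)\neq0\big)>\tfrac12,\qquad k/\log N\to\infty,\qquad k=N^{o(1)}. \tag{2.1}
$$
The first condition holds for every non-affine analytic $f$. Some condition of this kind is needed, since the median rule is undefined if most neighborhoods are exactly flat.

We recall the weights of [14]. Let $J_i$ index the $k$ nearest neighbors of $x_i$, and let $G_i=[x_j-x_i]_{j\in J_i}$. Let $\sigma_1^2\ge\sigma_2^2\ge\cdots$ be the eigenvalues of $G_i^TG_i/k$. Put $\rho_i=\sum_{j>d}\sigma_j^2/\sum_{j\le d}\sigma_j^2$, and let $\eta$ be the $\lceil N/2\rceil$-th smallest $\rho_i$. The number of weight vectors is $s_i=k-r_i$, where
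$$
r_i=\min\Big\{r\ge d:\ \sum_{j>r}\sigma_j^2<\eta\sum_{j\le r}\sigma_j^2\Big\}.
$$
Let $V_i$ contain the last $s_i$ right singular vectors of $G_i$. Put $\alpha_i=|V_i^T\mathbf 1|/\sqrt{s_i}$, and let $H_i$ be the Householder matrix with $H_iV_i^T\mathbf 1=\alpha_i\mathbf 1$. The weight vectors are the columns of
$$
W_i=(1-\alpha_i)w_i\mathbf 1^T+V_iH_i,\qquad
w_i=\frac{R_i\mathbf 1}{\mathbf 1^TR_i\mathbf 1},\qquad
R_i=\Big(I+\frac{G_i^TG_i}{\gamma\|G_i\|_F^2}\Big)^{-1}. \tag{2.2}
$$
This is the definition in the text of [14, Section 3]; the algorithm box there abbreviates it. For $\gamma=0$, $R_i$ is the projection onto $\ker G_i$, which gives the exactly optimal weight vector.

Constants may depend on $\Omega,f,p$. "With high probability" means with probability tending to one. The symbol $\mathbb E$ denotes the mean over $v$ uniform in the unit ball $B_1\subset\mathbb R^d$. The curvature seen by the median rule is
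$$
K(x)=p(x)^{-2/d}\,\mathbb E\,|D^2f(x)[v,v]|^2 .
$$
It defines the open sets
$$
\Omega_+=\{x\in\Omega:\Pr(K(\tau)<K(x))>\tfrac12\},\qquad
\Omega_-=\{x\in\Omega:\Pr(K(\tau)>K(x))>\tfrac12\}.
$$
Each has probability $1/2$ if $K(\tau)$ has no atoms.

### 2.1 Estimates on one neighborhood

Let $\epsilon\to0$ so slowly that $\epsilon^{d+2}k/\log N\to\infty$. By Bernstein's inequality, with high probability every cube of a grid of side $\epsilon h$ contains its expected number of points up to $\epsilon^{d+1}k$. We work on this event, and also assume that the empirical distribution function of the $K(\tau_i)$ is uniformly within $o(1)$ of its mean.

Call $i$ *interior* if $\tau_i$ is at distance at least $Ch$ from $\partial\Omega$, for a large fixed $C$. Let $h_i$ be the distance from $x_i$ to its $k$-th neighbor. The map $f$ is bi-Lipschitz, $|f(y)-f(x)|=|y-x|(1+O(|y-x|^2))$, and $\Omega$ satisfies a cone condition. Counting grid cubes therefore gives the following facts.

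**(S1)** $h_i\asymp h$, and each ball $B(x,ch)$ with $x\in\bar\Omega$ and $c$ fixed contains $\asymp k$ sample points.

**(S2)** For polynomials of degree at most two, the root mean square over those points is comparable to the supremum over $B(x,h)$. This remains true if two points are omitted.

**(S3)** For interior $i$, $h_i=(1+o(1))\varrho(\tau_i)$, where $\varrho=h(|B_1|p)^{-1/d}$. The points $(\tau_j-\tau_i)/h_i$, $j\in J_i$, become uniformly distributed in $B_1$, uniformly in $i$.

Fix $i$ and drop it from the notation. We regard $z\in\mathbb R^k$ as a function of the parameter $y$ of a neighbor, with $\langle z,z'\rangle=z^Tz'/k$ and norm $\|z\|$. Put $t=y-\tau_i$ and $g=f(y)-f(\tau_i)$. A *linear* function is a linear form in $t$. A *centered quadratic* is a polynomial in $t$ of degree at most two without constant term. For $\mathbf a\in\mathbb R^m$,
$$
\mathbf a\cdot g=\mathbf a\cdot Df\,t+\tfrac12\,\mathbf a\cdot D^2f[t,t]+O(h^3|\mathbf a|), \tag{2.3}
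$$
and $D^2f$ is normal to the manifold because $f$ is isometric.

Let $\Pi$ and $D$ project onto the first $d$ and the first $r_i$ right singular vectors. Put $P=I-D=VV^T$ and $\beta=(1-\alpha)/\alpha$. Our estimates are for $h^3\le\gamma\le1$. If $m=d+1$ and $D^2f$ has no zero in $\bar\Omega$, they are for $0\le\gamma\le1$.

**Lemma 2.1**

*(a) Linear functions satisfy $\|(I-\Pi)z\|\lesssim h^2\|z\|$. Each $\zeta\in\operatorname{ran}\Pi$ is within $O(h^2\|\zeta\|)$ of a linear function.*

*(b) $\eta\asymp h^2$. For large $N$, $r_i>d$ on any fixed compact subset of $\Omega_+$, and $r_i=d$ on any fixed compact subset of $\Omega_-$.*

*(c) Each $\zeta\in\operatorname{ran}D$ equals $\mathbf a\cdot g$ with $|\mathbf a|\lesssim h^{-1}\|\zeta\|+h^{-2}\|(I-\Pi)\zeta\|$.*

*(d) $|\beta|\lesssim1$, $\langle R\mathbf 1,\mathbf 1\rangle\asymp1$, and $|w^Tz|\lesssim\gamma\|z\|+\|(I-\Pi)z\|$.*

*Proof.* (a) By (2.3) and (S2), $\sigma_1\asymp\sigma_d\asymp h$ and $\sigma_{d+1}\lesssim h^2$. Let $\mathbf b_j$ be the left singular vectors, so that $\|\mathbf b_j\cdot g\|=\sigma_j$. For $j>d$, (2.3) gives $|Df^T\mathbf b_j|\lesssim h$. A linear $z$ equals $\mathbf a\cdot g+O(h^3|\mathbf a|)$ with $\mathbf a$ tangent and $h|\mathbf a|\asymp\|z\|$. Moreover,
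$$
(I-\Pi)(\mathbf a\cdot g)=\sum_{j>d}(\mathbf a\cdot\mathbf b_j)\,\mathbf b_j\cdot g
$$
has norm $O(h^3|\mathbf a|)$. This is the first claim. The second follows because both spaces have dimension $d$.

(b) Let $\Pi_0$ project onto the linear functions. By (a), for every $i$,
$$
\rho_i=\frac{\sum_{l=1}^m\|(I-\Pi_0)D^2f_l[t,t]\|^2}{4\langle|t|^2,\mathbf 1\rangle}+O(h^3). \tag{2.4}
$$
For interior $i$, (S3) and parity turn this into $\rho_i=c_dh^2(K(\tau_i)+o(1))$. All but a fraction $O(h)$ of the indices are interior. Now (b) follows from (2.1) and the definition of $\Omega_\pm$.

(c) If $r_i>d$, minimality of $r_i$ gives $m\sigma_{r_i}^2\ge\eta\sigma_1^2\gtrsim h^4$. Expand $\zeta$ in the functions $\mathbf b_j\cdot g$, $j\le r_i$.

(d) By (S2), $\mathbf 1$ is at distance $\gtrsim1$ from the centered quadratics. By (c), $D\mathbf 1$ is within $O(h)$ of one. Hence $\alpha^2=(k/s_i)\|P\mathbf 1\|^2\asymp1$. Next,
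$$
\langle Rz,z\rangle=\min_{\mathbf a}\ \|z-\mathbf a\cdot g\|^2+\gamma\langle|g|^2,\mathbf 1\rangle|\mathbf a|^2. \tag{2.5}
$$
For $z=\mathbf 1$ and $\gamma\ge h^3$, the minimizer has $h^3|\mathbf a|\lesssim h^2/\sqrt\gamma\to0$. In the hypersurface case, $\sigma_m\gtrsim h^2$ by (2.4) and (S2), so $h^3|\mathbf a|\lesssim h$ for every $\gamma$. In both cases $\langle R\mathbf 1,\mathbf 1\rangle\gtrsim1$. Finally, $w^Tz=\langle\mathbf 1,Rz\rangle/\langle R\mathbf 1,\mathbf 1\rangle$, where $0\le R\le I$ and $R\lesssim\gamma$ on $\operatorname{ran}\Pi$. ∎

Since $HV^T\mathbf 1=\alpha\mathbf 1$, we have $W^Tz=HV^T(z+\beta(w^Tz)\mathbf 1)$. Therefore
$$
\tfrac1k|W^Tz|^2=\|Sz\|^2,\qquad Sz:=P\big(z+\beta(w^Tz)\mathbf 1\big). \tag{2.6}
$$
Applying (c) and (d) to $D(z+\beta(w^Tz)\mathbf 1)$ gives
$$
z+\beta(w^Tz)\mathbf 1=Sz+\mathbf a\cdot g,\qquad
h^3|\mathbf a|\lesssim(h^2+\gamma h)\|z\|+h\|(I-\Pi)z\|. \tag{2.7}
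$$
Thus $z+\beta(w^Tz)\mathbf 1$ is within $O(\omega(z))$ of a centered quadratic, where
$$
\omega(z)=\|Sz\|+(h^2+\gamma h)\|z\|+h\|(I-\Pi)z\| .
$$

### 2.2 The role of the regularized weight vector

By (2.6), $w$ enters the cost only through the factor $\beta$. We show that this factor is of order one at every interior point where a weight vector is discarded. The proof combines the Gauss equation with the absolute-value argument of Perron–Frobenius theory.

**Theorem 2.2** *If $i$ is interior and $r_i>d$, then $\beta\gtrsim1$.*

*Proof.* Let $e$ be the $(d+1)$-st right singular vector, scaled so that $\|e\|=1$. Since $\alpha^2\le(k/s_i)(1-\langle e,\mathbf 1\rangle^2)$ and $k/s_i\to1$, it suffices to bound $|\langle e,\mathbf 1\rangle|$ below.

Suppose that it tends to zero along a sequence with $\tau_i\to x$, and write $A(v)=D^2f(x)[v,v]$. By Lemma 2.1(a) and (S3), the Gram matrix of the components of $2h_i^{-2}(I-\Pi)g$ tends to $\mathbb EAA^T$. The limit is nonzero because $\sigma_{d+1}\gtrsim h^2$. Along a subsequence, $\mathbf b_{d+1}$ tends to a top eigenvector $\mathbf b$ of the limit. Then $q=\mathbf b\cdot A$ maximizes $|\mathbb EqA|^2/\mathbb Eq^2$ among quadratic forms, the maximum is positive, and $\mathbb Eq=0$.

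For a quadratic form $q=v^TMv$, let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $2M+(\operatorname{tr}M)I$. The map from $M$ to this matrix is invertible, and $\mathbb Eq$ is a positive multiple of $\sum\lambda_j$. In an eigenbasis, the fourth moments of $v$ show that the quotient is a constant multiple of
$$
\frac{\sum_{j,l}\lambda_j\lambda_l\ \partial_{jj}f\cdot\partial_{ll}f}{\sum_j\lambda_j^2-(\sum_j\lambda_j)^2/(d+2)} .
$$
Differentiating $\partial_{jl}f\cdot\partial_nf=0$ gives the Gauss equation $\partial_{jj}f\cdot\partial_{ll}f=|\partial_{jl}f|^2\ge0$. If $\sum\lambda_j=0$, replacing each $\lambda_j$ by $|\lambda_j|$ does not decrease the numerator. It strictly decreases the denominator, which stays positive. This contradicts maximality. ∎

It follows that, for interior $i$, any $z$ and any centered quadratic $\pi$,
$$
\omega(z)+\|z-\pi\|\ \gtrsim\
\begin{cases}|w^T\pi|,& r_i>d,\\ h^2|\nabla^2\pi|,& r_i=d.\end{cases} \tag{2.8}
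$$
For the first case, compare constant terms in (2.7) using (S2). This bounds $|w^Tz|$, and $|w^T(z-\pi)|\lesssim\|z-\pi\|$. In the second case $\mathbf a\cdot g\in\operatorname{ran}\Pi$, so we use Lemma 2.1(a) and compare quadratic terms.

The first case of (2.8) gives only one linear condition on $\pi$. Sampling fluctuations make this condition vary from point to point, and the next theorem quantifies the effect. Put
$$
\theta=\min(\gamma,h^2),\qquad \|z\|_\infty=\sup_{|t|\le h}|z|.
$$

**Theorem 2.3** *Condition on an interior position $\tau_i$ and on its $k$-th neighbor, with $h_i\asymp h$. Let $z$ be a fixed centered quadratic. With conditional probability $1-o(1)$, uniformly in these data and in $\gamma$:*

*(A) $|w^Tz|\ge k^{-2/3}\theta h^{-2}\|z\|_\infty$ if $z$ is homogeneous of degree two and $kh^3\le\gamma\le h$;*

*(B) $|w^Tz|\ge k^{-2/3}\gamma\|z\|_\infty$ if $h\le\gamma\le1$.*

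*Proof.* Assume $z\ne0$. The other $k-1$ neighbors are independent with law $\mu$, the normalized restriction of $p$ to $\{|g|<h_i\}$. In the variable $v=t/h_i$, this law tends to the uniform law on $B_1$.

Let $\mathbf a,\mathbf a_1$ be the minimizers in (2.5) for $z$ and $\mathbf 1$ when sample means are replaced by $\mu$-means. Put $\xi=z-\mathbf a\cdot g$, $\xi_1=1-\mathbf a_1\cdot g$ and $n=\|\xi\|_{L^2(\mu)}$. The normal equation is
$$
\gamma\,\mathbf a\int|g|^2d\mu=\int\xi g\,d\mu . \tag{2.9}
$$

*Size of $\xi$.* In case (B), (2.9) gives $|\mathbf a|\lesssim n/(\gamma h)$. Hence $n\gtrsim\gamma\|z\|_\infty$ and $h^3|\mathbf a|=o(n)$.

In case (A), split $\mathbf a$ into tangent and normal parts. The normal part of $g$ is $O(h^2)$, so $|\mathbf a^\perp|\lesssim n/\gamma$. Comparing linear and quadratic terms in $z=\xi+\mathbf a\cdot g$ gives
$$
\|z\|_\infty+h|\mathbf a^{\rm tan}|\lesssim(1+h^2/\gamma)\,n .
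$$
Hence $n\gtrsim\theta h^{-2}\|z\|_\infty$, and again $h^3|\mathbf a|\lesssim h^3n/\theta=o(n)$.

*The leading fluctuation.* By these bounds, $\xi/n$ is uniformly within $o(1)$ of a centered quadratic $F(v)$ with $\mathbb EF^2=1$. As in Lemma 2.1(d), $\xi_1$ is within $o(1)$ of $1-F_1(v)$, where $F_1$ is a bounded centered quadratic. Put $\varphi=\xi\xi_1+\gamma|g|^2\,\mathbf a\cdot\mathbf a_1$. By (2.9), $\varphi/n$ is within $o(1)$ of
$$
F(1-F_1)+c_*|v|^2,\qquad c_*=\mathbb E[FF_1]/\mathbb E|v|^2 .
$$
This polynomial is not constant. Indeed, it vanishes at $0$, so suppose that it vanishes identically. Since $F_1(0)=0$, the lowest-order homogeneous part of $F$ must be $-c_*|v|^2$. So $F=-c_*|v|^2$ with $c_*\ne0$. This forces $F_1=0$, and then $c_*=0$, a contradiction. By compactness, $|\varphi|\lesssim n$ and $\operatorname{Var}_\mu\varphi\gtrsim n^2$. The Berry–Esseen theorem now shows that the sample mean $\bar\varphi$ satisfies $|\bar\varphi|\ge k^{-3/5}n$ with probability $1-O(k^{-1/10})$.

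*The remainder.* Problem (2.5) is ordinary least squares for $\mathbb R^{1+m}$-valued functions, with regressors $Y_{\mathbf b}=(\mathbf b\cdot g,-\sqrt\gamma|g|\mathbf b)$. The two population residuals are $Z=(\xi,\sqrt\gamma|g|\mathbf a)$ and $Z_1=(\xi_1,\sqrt\gamma|g|\mathbf a_1)$, and $Z\cdot Z_1=\varphi$.

Take an $L^2(\mu)$-orthonormal basis of the regressors. Its members have $|\mathbf b|\lesssim1/(h\sqrt\gamma)$, so they are bounded by (2.3). Let $\Gamma$ be their sample Gram matrix, and let $\mathbf r,\mathbf r_1$ be their sample inner products with $Z,Z_1$. Then
$$
\langle R\mathbf 1,z\rangle=\bar\varphi-\mathbf r^T\Gamma^{-1}\mathbf r_1 .
$$
The functions $Y_{\mathbf b}\cdot Z$ have mean zero and are $O(n)$ by (2.9). Likewise, $Y_{\mathbf b}\cdot Z_1$ has mean zero and is $O(1)$. By Chebyshev's inequality, with probability $1-o(1)$ we have $\Gamma\ge I/2$, $|\mathbf r|\le k^{-2/5}n$ and $|\mathbf r_1|\le k^{-2/5}$. Thus $|w^Tz|\ge|\langle R\mathbf 1,z\rangle|\ge k^{-3/5}n/2$, which proves both claims. ∎

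Put $L=\lceil\log^2N\rceil$. Divide $\mathbb R^d$ into small cubes of side $C_1h$, with $C_1$ a large constant, and group them into cubical *blocks* of $L^d$ small cubes.

**Corollary 2.4** *With high probability the following holds for every block $Q\subset\Omega$, every polynomial $\pi$ of degree at most two, and every $\gamma$ in the stated range. There is an interior $i$ with $\tau_i\in Q$ such that*

*(A) $|w_i^T(\nabla^2\pi[t,t])|\gtrsim k^{-2/3}\theta\,|\nabla^2\pi|$ if $kh^3\le\gamma\le h$;*

*(B) $|w_i^T(\pi-\pi(\tau_i))|\gtrsim k^{-2/3}L^{-1}\gamma h\sup_Q|\nabla\pi|$ if $h\le\gamma\le1$.*

*Proof.* Condition on the set of labels in each small cube. With high probability, all counts of cubes in $\Omega$ are within a factor two of their means. The configurations in different cubes are conditionally independent.

In a given cube, the point with the smallest label lies in the concentric cube of half the side with probability at least $c$. With probability $1-o(1)$, its $k$-th neighbor within the cube is then at distance $\asymp h$, with constants independent of $C_1$. For large $C_1$, its neighbors within the cube are its true neighbors, and Theorem 2.3 applies. For (B) we also use $\|\pi-\pi(\tau_i)\|_\infty\gtrsim L^{-1}h\sup_Q|\nabla\pi|$.

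For fixed $(Q,\pi,\gamma)$ the failure probability is therefore at most $e^{-cL^d}$. Take a union bound over the blocks and over $N^{-3}$-nets of the normalized polynomials and of $\log\gamma$. By Lemma 2.1(d), $w^Tz$ is $O(1)$-Lipschitz in $z$ and $O(\|z\|)$-Lipschitz in $\log\gamma$. The relative lower bounds exceed $N^{-2}$, so they extend from the nets. ∎

## 3 MLLE with a Data-Driven Regularization

For $u\in\mathbb R^N$ put $\|u\|_N^2=N^{-1}\sum u_i^2$ and $z_i(u)=(u_j-u_i)_{j\in J_i}$. The columns of $W_i$ sum to one. By (2.6), the embedding cost of MLLE is therefore, up to the factor $kN$,
$$
E(u)=\frac1N\sum_{i=1}^N\|S_iz_i(u)\|^2 .
$$
Let $\mathcal U$ be spanned by $d+1$ lowest eigenvectors of $E$, the first taken constant. Ties may be resolved in any way. Let $\mathcal A$ be the space of affine functions of $\tau$, evaluated on the sample. We write $\operatorname{dist}(\mathcal U,\mathcal A)$ for the sine of the largest angle between these spaces. It measures the error of the embedding up to an affine map.

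**Theorem 3.1** *Under the assumptions of Section 2, with high probability and simultaneously for all $\gamma>0$,*
$$
\operatorname{dist}(\mathcal U,\mathcal A)\le C\,k^{7/6}(\log N)^{d+6}\Big(\frac{h^3}{\gamma}+\frac\gamma h\Big).
$$
*In particular, the error is at most $h^{1-|a-2|-o(1)}$ for $\gamma\asymp h^a$ with $1<a<3$.*

The bound is smallest at $\gamma\asymp h^2$. By Lemma 2.1(b), the median $\eta$ has this order. Since the theorem is uniform in $\gamma$, it allows the following change to the algorithm of [14].

**Algorithm (MLLE with $\gamma=\eta$).**

1. For each $i$, find $J_i$, the singular value decomposition of $G_i$, and $\rho_i$.
2. Let $\eta$ be the median of the $\rho_i$, and set $\gamma=\eta$.
3. Form the matrices $W_i$ by (2.2).
4. Return the second to $(d+1)$-st lowest eigenvectors of $E$.

The computational cost is unchanged. Under the assumptions of Section 2, the error is at most $N^{-1/d+o(1)}$ with high probability.

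## 4 Recovery of Isometric Manifolds

### 4.1 Vectors of small cost are smooth

We pass from a vector $u$ to a function by gluing local polynomial fits, in the manner of Whitney. A first-order passage of this kind is standard for graph Laplacians [2].

Take a maximal $ch$-separated set $\{y_\nu\}\subset\Omega$. Choose $c$ so small that any two sample points in $B_\nu=B(y_\nu,4ch)$ are neighbors of each other. Let $\pi_\nu$ be the least squares fit of degree at most two to $u$ on the sample in $B_\nu$. Put
$$
\delta_\nu^2=\frac1k\sum_{\tau_j\in B_\nu}(u_j-\pi_\nu(\tau_j))^2,\qquad X_0^2=h^d\sum_\nu\delta_\nu^2 .
$$
Let $\{\phi_\nu\}$ be a smooth partition of unity on $\Omega$, with $\phi_\nu$ supported in $B(y_\nu,3ch/2)$ and $|\nabla^j\phi_\nu|\lesssim h^{-j}$. Define $\tilde u=\sum\phi_\nu\pi_\nu$. Write $\pi_x$ for the fit at a net point nearest to $x$.

If $|y_\nu-y_{\nu'}|\le3ch$, then (S2) bounds $\pi_\nu-\pi_{\nu'}$ by $C(\delta_\nu+\delta_{\nu'})$ on $B(y_\nu,h)$. In a Lipschitz domain, net points at distance $O(lh)$ are joined by $O(l)$ such steps. A quadratic bound grows by a factor $O(l^2)$ from radius $h$ to radius $lh$. Hence, for $l\ge1$, $0\le j\le3$ and $x'\in\Omega\cap B(x,Clh)$,
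$$
|\nabla^j(\pi_{x'}-\pi_x)|+|\nabla^j(\tilde u-\pi_x)|\lesssim l^3h^{-j}\Delta_l(x)\quad\text{on }\Omega\cap B(x,Clh). \tag{4.1}
$$
Here $\Delta_l(x)$ is the largest $\delta_\nu$ within distance $C'lh$ of $x$, for a sufficiently large $C'$.

Write $z_i=z_i(u)$, $\omega_i=\omega(z_i)$ and $\varepsilon_i=\|z_i-(\pi_{\tau_i}-\pi_{\tau_i}(\tau_i))\|$. Summing (4.1) with $l=1$, and using (S2) and Lemma 2.1(a), gives
$$
\|\tilde u\|_{L^2}\lesssim\|u\|_N,\qquad \|u-\tilde u\|_N+\|\varepsilon\|_N+h^3\|\nabla^3\tilde u\|_{L^2}\lesssim X_0, \tag{4.2}
$$
$$
\big\|(\|z_i\|)_i\big\|_N\lesssim h\|\nabla\tilde u\|_{L^2}+X_0,\qquad
\big\|(\|(I-\Pi)z_i\|)_i\big\|_N\lesssim h^2\|\tilde u\|_{H^2}+X_0. \tag{4.3}
$$
In the same way, let $\ell$ be affine, $A\subset\Omega$, and $A'$ the $Ch$-neighborhood of $A$ in $\Omega$. Then
$$
\frac1N\sum_{\tau_j\in A}(u_j-\ell(\tau_j))^2\lesssim\|\tilde u-\ell\|_{L^2(A')}^2+X_0^2 . \tag{4.4}
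$$

**Lemma 4.1** *Put $\mathcal X(u)=E(u)^{1/2}+(h^3+(\gamma h)^{3/2})\|u\|_N$. Then*
$$
X_0+\|\omega\|_N+h^3\|\tilde u\|_{H^3}\lesssim\mathcal X(u).
$$

*Proof.* By (2.7), $u$ is within $O(\omega_i)$ of a polynomial of degree at most two on $J_i$. Take two sample points $i\ne i'$ in $B_\nu$. The sets $J_i,J_{i'}$ together cover the sample in $B_\nu$, and they share all but two of its points. So (S2) gives $\delta_\nu\lesssim\omega_i+\omega_{i'}$. Averaging over pairs and summing yields $X_0\lesssim\|\omega\|_N$.

Let $\|u\|_N=1$ and $X=\|\omega\|_N+h^3$. By (4.2), $h^3\|\tilde u\|_{H^3}\lesssim X$. We use the interpolation inequality $\|F\|_{H^j}\lesssim\|F\|_{L^2}^{1-j/3}\|F\|_{H^3}^{j/3}$, which holds on Lipschitz domains [1]. With (4.3) it gives
$$
\begin{aligned}
X&\lesssim E(u)^{1/2}+h^3+h^3\|\tilde u\|_{H^2}+\gamma h^2\|\tilde u\|_{H^1}+hX\\
&\lesssim E(u)^{1/2}+h^3+hX^{2/3}+\gamma hX^{1/3}+hX .
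\end{aligned}
$$
Young's inequality gives $X\lesssim\mathcal X(u)$. ∎

For a block $Q\subset\Omega$ with center $x_Q$, put $\pi_Q=\pi_{x_Q}$ and
$$
m_Q=\max_{\tau_i\in Q}(\omega_i+\varepsilon_i)+L^3\Delta_L(x_Q).
$$
By (4.1), for $\tau_i\in Q$ and $j\le3$,
$$
\omega_i+\|z_i-(\pi_Q-\pi_Q(\tau_i))\|+h^j\sup_Q|\nabla^j(\tilde u-\pi_Q)|\lesssim m_Q. \tag{4.5}
$$
Since $|Q|\asymp L^dk/N$, bounding squared maxima by sums of squares gives
$$
\sum_Q|Q|\,m_Q^2\lesssim kL^{d+6}\mathcal X(u)^2 . \tag{4.6}
$$

### 4.2 Proof of Theorem 3.1

Put $M=k^{7/6}(\log N)^{d+6}$. We may assume that $M(h^3/\gamma+\gamma/h)$ is below a small constant, since otherwise the claim is trivial. Then $kh^3\le\gamma\le h$.

Let $u\in\mathbb R^N$, let $Q\subset\Omega$ be a block, and take the index $i$ that Corollary 2.4(A) gives for $\pi_Q$. By (S2), the linear part of $\pi_Q-\pi_Q(\tau_i)$ has norm $O(\|z_i\|+m_Q)$. By Lemma 2.1(a,d), its product with $w_i$ is $O(\gamma\|z_i\|+m_Q)$. If $r_i>d$, then (2.8) and (4.5) give
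$$
k^{-2/3}\theta\,|\nabla^2\pi_Q|\lesssim m_Q+\gamma\|z_i\| .
$$
If $r_i=d$, the same bound follows directly from (2.8). Square it, multiply by $|Q|$, and sum using (4.3), (4.5) and (4.6). The result is
$$
\theta\,\|\nabla^2\tilde u\|_{L^2(\bigcup Q)}\lesssim M\big(\mathcal X(u)+\gamma h\|\nabla\tilde u\|_{L^2}\big). \tag{4.7}
$$

The blocks cover $\Omega$ except for a boundary strip of width $O(Lh)$. Translating inward in Lipschitz charts gives
$$
\|F\|_{L^2(\Omega)}\lesssim\|F\|_{L^2(\bigcup Q)}+Lh\|\nabla F\|_{L^2(\Omega)}.
$$
Apply this to $F=\nabla^2\tilde u$. Since $\theta Lh\|\nabla^3\tilde u\|_{L^2}\lesssim L\mathcal X(u)$, (4.7) holds with $\Omega$ in place of $\bigcup Q$.

Also $\|\nabla\tilde u\|_{L^2}\lesssim\|u\|_N+\|\nabla^2\tilde u\|_{L^2}$, and $M\gamma h/\theta=M\max(h,\gamma/h)$ is small. The Hessian term on the right can therefore be absorbed. Poincaré's inequality and (4.4) then give, for every $u$,
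$$
\min_{\ell\in\mathcal A}\|u-\ell\|_N\lesssim\frac M\theta\Big(E(u)^{1/2}+(h^3+\gamma h)\|u\|_N\Big). \tag{4.8}
$$

By Lemma 2.1(a,d), affine functions satisfy
$$
E(\ell)^{1/2}\lesssim(h^3+\gamma h)\|\ell\|_N . \tag{4.9}
$$
By the min–max principle, so does every $u\in\mathcal U$. Insert this in (4.8) and note that $(h^3+\gamma h)/\theta\le2(h^3/\gamma+\gamma/h)$. ∎

## 5 Comparison to Large and Small Regularization

### 5.1 Large regularization

The factor $\beta$ is of order one on $\Omega_+$, but only $O(k^{-1}\log N)$ on $\Omega_-$. When $\gamma$ is large, this makes gradients much more expensive on $\Omega_+$.

**Theorem 5.1** *In the setting of Section 2, let $\Omega_-\ne\emptyset$, $k\ge(\log N)^{3d+30}$, and $h^a\le\gamma\le1$ for a fixed $a<1$. For every compact set $A$ in one connected component of $\Omega_+$,*
$$
\max_{u\in\mathcal U,\ \|u\|_N=1}\ \min_{c\in\mathbb R}\ \frac1N\sum_{\tau_i\in A}(u_i-c)^2\to0\quad\text{in probability.}
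$$
*If $\Omega_+\neq\emptyset$, then $\operatorname{dist}(\mathcal U,\mathcal A)$ exceeds a positive constant with high probability.*

*Proof.* Condition on a center and its $k$-th neighbor, apply Hoeffding's inequality, and take a union bound. With high probability, the mean of $t/h$ over every interior neighborhood is $O(\sqrt{\log N/k}+h)$. Hence $\|\Pi\mathbf 1\|\lesssim\sqrt{\log N/k}$.

On a compact subset of $\Omega_-$ we have $D=\Pi$, so $|\beta|\lesssim\log N/k$. Let $\psi$ be smooth and supported there, and let $z=z_i(\psi)$. Then $\|(I-\Pi)z\|\lesssim h^2$, and
$$
|w^Tz|\lesssim|\langle R\Pi\mathbf 1,z\rangle|+h^2\lesssim\gamma h\sqrt{\log N/k}+h^2 .
$$
Use $d+1$ such functions with disjoint supports in the min–max principle. Since $k=N^{o(1)}$ and $\gamma\ge h^a$, the terms $h^2$ and $(\gamma h)^{3/2}$ are negligible. Thus every unit vector $u\in\mathcal U$ has
$$
\mathcal X(u)\lesssim\gamma h(\log N/k)^{3/2}.
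$$

Choose a connected Lipschitz neighborhood $A_1$ of $A$ with compact closure in $\Omega_+$. On blocks meeting $A_1$ we have $r_i>d$. Corollary 2.4(B), (2.8) and (4.5) give $\gamma h\sup_Q|\nabla\tilde u|\lesssim k^{2/3}Lm_Q$. By (4.6),
$$
\|\nabla\tilde u\|_{L^2(A_1)}\lesssim\frac{LM\,\mathcal X(u)}{\gamma h}\lesssim k^{-1/3}(\log N)^{d+19/2}\to0 .
$$
Poincaré's inequality and (4.4) prove the first claim. The second follows because a nonconstant affine function stays away from the constants on any ball. ∎

### 5.2 Small regularization

Now let $f(s,y)=(\mathbf c(s),y)$, $y\in\mathbb R^{d-1}$, where $\mathbf c$ is a unit-speed plane curve with curvature $\kappa>0$. Let $I$ be an open interval such that $\Omega\cap(I\times\mathbb R^{d-1})=I\times Y$, and suppose that $p=p(s)$ is smooth there. Define
$$
\Theta=\frac1p\Big[(\Lambda\kappa^2)'''+(\Lambda\kappa\kappa')''+(\Lambda\kappa^4)'\Big],\qquad \Lambda=p^{1-6/d}.
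$$

**Theorem 5.2** *In this setting, let $0\le\gamma=o(h^3)$. Suppose that for each compact $I'\subset I$, with high probability $r_i=d+1$ for all $\tau_i\in I'\times Y$. If $\Theta$ is not affine on $I$, then $\operatorname{dist}(\mathcal U,\mathcal A)$ exceeds a positive constant with high probability.*

*Proof.* Choose $\psi\in C_c^\infty(I)$ with
$$
\int\psi p\,ds=\int s\psi p\,ds=0,\qquad \int\Theta\psi p\,ds\ne0 .
$$
As a function on $\Omega$, $\psi$ is orthogonal in $L^2(p)$ to all affine functions. Let $\ell=s$. If the theorem fails, there is a sequence of samples, satisfying the high-probability estimates above, with $\operatorname{dist}(\mathcal U,\mathcal A)\to0$. Along it we compute the bilinear form $E(\ell,\psi)$ in two ways.

*Step 1: direct computation.* Let $\phi(s)$ be $\ell$ or $\psi$, and let $\mathbf n$ be the unit normal of $\mathbf c$. At $\tau_i$ take $\mathbf a=\phi'\mathbf c'+(\phi''/\kappa)\mathbf n$. The Frenet equations give
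$$
z_i(\phi)=\mathbf a\cdot g+\tfrac16(\mathcal M\phi)\,t_1^3+O(h^4),\qquad
\mathcal M\phi=\phi'''-\frac{\kappa'}\kappa\phi''+\kappa^2\phi' .
$$
Near the support of $\psi$, $P$ is the projection onto $\ker G_i$, so it annihilates $\mathbf a\cdot g$. Since $\sigma_{d+1}\gtrsim h^2$, we also have $\|(R-P)z_i(\phi)\|\lesssim\gamma=o(h^3)$. Thus $\|Sz_i(\phi)\|\lesssim h^3$.

For interior $i$, the row space of $G_i$ is asymptotically spanned by $v_1,\dots,v_d,v_1^2$. Put $\chi(v)=v_1^3-3v_1/(d+4)$, which is orthogonal on $B_1$ to all polynomials of degree at most two. Write $\chi_i=\chi(t/h_i)$. Then $Pt_1^3=h_i^3\chi_i+o(h^3)$ and $w^Tz_i(\phi)=o(h^3)$. Hence
$$
Sz_i(\phi)=\tfrac16h_i^3(\mathcal M\phi)\chi_i+o(h^3). \tag{5.1}
$$
As $\mathcal M\ell=\kappa^2$, summation and integration by parts give, with $c>0$,
$$
h^{-6}E(\ell,\psi)\to c\int\Lambda\kappa^2\,\mathcal M\psi\,ds=-c\int\Theta\psi p\,ds\ne0 . \tag{5.2}
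$$

*Step 2: the part of $\ell$ in $\mathcal U$.* Write $\ell=u+e$ with $u\in\mathcal U$ and $e\perp\mathcal U$. By (4.9), the eigenvalues on $\mathcal U$ are $O(h^6)$. The projection of $\psi$ onto $\mathcal U$ tends to zero. Therefore $E(u,\psi)=o(h^6)$.

*Step 3: the remainder.* We have $\|e\|_N\to0$ and $E(e)\le E(\ell)\lesssim h^6$. Apply Section 4.1 to $e$. Then $X_0\lesssim h^3$, and $\tilde e$ is bounded in $H^3$ and tends to zero in $L^2$. So $\tilde e\to0$ strongly in $H^2$ and weakly in $H^3$.

We claim that $E(e,\psi)=o(h^6)$. By (5.1), the Cauchy–Schwarz inequality and approximation in $L^2$, it suffices to prove
$$
\frac1N\sum_i b(\tau_i)\langle Sz_i(e),\chi_i\rangle=o(h^3)\qquad\text{for each }b\in C_c^\infty(I\times Y). \tag{5.3}
$$
Below, errors that depend on $i$ are measured in root mean square over $i$.

By (2.7) and (4.3), $Sz_i(e)$ equals $e-\pi_{\tau_i}$ plus a polynomial of degree at most two, up to $o(h^3)$. That polynomial is $O(h^3)$ because the other terms are. By (S3), its product with $\chi_i$ is $o(h^3)$. So we may replace $Sz_i(e)$ in (5.3) by $(e-\tilde e)+(\tilde e-\pi_{\tau_i})$.

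The first part contributes
$$
\frac1N\sum_j(e_j-\tilde e(\tau_j))\cdot\frac1k\sum_{i:\,j\in J_i}b(\tau_i)\,\chi\Big(\frac{\tau_j-\tau_i}{h_i}\Big).
$$
By (S3), the inner average is $b(\tau_j)\mathbb E\chi+o(1)=o(1)$, uniformly in $j$. Since $\|e-\tilde e\|_N\lesssim h^3$, this contribution is $o(h^3)$.

For the second part put $F(x)=\mathbb E[\tilde e(x+\varrho(x)v)\chi(v)]$. Subtracting a polynomial of degree at most two from $\tilde e$ does not change $F$. By (4.1) and (S3),
$$
\langle\tilde e-\pi_{\tau_i},\chi_i\rangle=F(\tau_i)+o(\Delta_1(\tau_i)),\qquad |F|+h|\nabla F|\lesssim\Delta_1 .
$$
The counts in the grid of side $\epsilon h$ show that this part contributes $\int bpF\,dx+o(h^3)$. Taylor's formula gives
$$
F(x)=\frac{\varrho(x)^3}2\int_0^1(1-\lambda)^2\,\mathbb E\big[\nabla^3\tilde e(x+\lambda\varrho(x)v)[v,v,v]\,\chi(v)\big]\,d\lambda .
$$
The maps $x\mapsto x+\lambda\varrho(x)v$ tend to the identity in $C^1$ near the support of $b$. Changing variables, we obtain
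$$
h^{-3}\int bpF\,dx=\int B\cdot\nabla^3\tilde e\,dx+o(1)
$$
for a fixed continuous tensor field $B$ of compact support. This tends to zero by weak convergence, which proves (5.3).

Steps 2 and 3 give $E(\ell,\psi)=o(h^6)$, contradicting (5.2). ∎

## 6 Examples

By a *Swiss roll* we mean the cylinder over the spiral $(\vartheta\cos\vartheta,\vartheta\sin\vartheta)$, $0<\vartheta_0\le\vartheta\le\vartheta_1$. The domain $\Omega$ is a rectangle in arclength and height, possibly with a closed rectangle removed from its interior. The sampling is uniform either in area or in angle and height.

**Theorem 6.1** *Let $\log N\ll k=N^{o(1)}$. On every Swiss roll, and on a suitable hypersurface in each dimension $d\ge1$, $\operatorname{dist}(\mathcal U,\mathcal A)$ exceeds a positive constant with high probability in each of the following cases:*

*(i) $0\le\gamma=o(h^3)$;*

*(ii) $h^a\le\gamma\le1$ for a fixed $a<1$, and $k\ge(\log N)^{3d+30}$.*

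*Proof.* On a Swiss roll,
$$
\kappa=\frac{2+\vartheta^2}{(1+\vartheta^2)^{3/2}},\qquad \frac{ds}{d\vartheta}=\sqrt{1+\vartheta^2},\qquad p\propto(1+\vartheta^2)^{-j/2},\quad j\in\{0,1\}.
$$
So $K\propto\kappa^2/p$ is strictly decreasing in $s$. The sets $\Omega_+$ and $\Omega_-$ are the inner and outer halves by mass, and Theorem 5.1 gives (ii).

For (i), let $I$ be a short interval at the inner end. The formula for $\Theta$ is analytic for $\vartheta>0$. As $\vartheta\to\infty$, the term $(\Lambda\kappa^4)'$ dominates, and $\Theta$ is asymptotic to a nonzero multiple of $\vartheta^{3j-6}$. It is nonzero and tends to zero, so it is not affine in $s$ on any interval.

It remains to check that $r_i=3$ up to the two lateral edges. Near an edge, the rescaled neighborhood is asymptotically a truncated disc $\{|v|\le1,\ v_2\ge-\lambda\}$ with $0\le\lambda\le1$. Let its area be $\pi A$, so that $\frac12\le A\le1$ and $h_i^2\sim\varrho^2/A$. By (2.4), $\rho_i$ is asymptotically its interior value multiplied by
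$$
\frac{4\big(\int v_1^4-(\int v_1^2v_2)^2/\int v_2^2\big)}{A\int|v|^2}, \tag{6.1}
$$
where the integrals are over the truncated disc.

On horizontal chords, the mean of $v_1^4$ decreases with $|v_2|$ and the mean of $|v|^2$ increases. Hence $\int v_1^4\ge\pi A/8$ and $\int|v|^2\le\pi A/2$. Also $\int v_2^2\ge\pi/8$ and $\int v_1^2v_2=\frac2{15}(1-\lambda^2)^{5/2}$.

The removed cap contains a triangle, which gives $\pi(1-A)\ge(1-\lambda)\sqrt{1-\lambda^2}$. Using $(1-\lambda^2)(1+\lambda)\le32/27$, we obtain
$$
\frac{(\int v_1^2v_2)^2}{\int v_2^2}\le8\cdot\frac4{225}\cdot\frac{32}{27}\,(1-A)\le\frac\pi{16}(1-A)\le\frac\pi8A(1-A).
$$
So (6.1) is at least one. The interior value exceeds $\eta$ by a fixed factor over $I$. Thus $r_i=3$ there, and Theorem 5.2 applies.

In dimension $d$, take the logarithmic spiral with $\kappa=1/s$, the domain $\Omega=(\delta,1)\times(0,1)^{d-1}$, and uniform $p$. Then $K\propto s^{-2}$, so Theorem 5.1 gives (ii). Also $\Theta$ is a nonzero multiple of $s^{-5}$.

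Every neighborhood asymptotically contains an orthant of its ball, and $h_i\ge(1-o(1))\varrho$. By (2.4), $\rho_i\ge c\,h^2K(\tau_i)$ for large $N$, with $c$ depending only on $d$. On the other hand, $\eta\le c_dh^2(K|_{s=1/2}+o(1))$. For small fixed $\delta$ it follows that $r_i=d+1$ over $I=(\delta,2\delta)$, and Theorem 5.2 gives (i). ∎

Theorems 3.1 and 6.1 show that neither of the exponents $1$ and $3$ can be improved under the assumptions of Section 2. We do not determine the behavior at the endpoints $\gamma\asymp h$ and $\gamma\asymp h^3$, and we do not claim that the rate inside the window is optimal.
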